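\documentclass[a4paper]{amsart}

\newcommand{\abold}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\av}[1]{\langle #1\rangle_h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[The sharp constant for truncated series estimators]{The sharp constant for truncated series estimators in statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the best truncated series estimator with the best of all estimators, for linear inverse problems in Gaussian white noise with smoothness given by a source set or by a monotone ellipsoid in the singular basis. At every noise level the ratio of the squared worst case errors is at most $3.0156\ldots$, and this constant is optimal. It replaces the factor $4.44$ of Donoho, Liu and MacGibbon and the factor $4.84$ of Ding and Math\'e. We characterize the operators for which the constant cannot be lowered, and we show that it fails if the noise variances are not ordered. The minimax lower bound comes from an explicit prior on the boundary of an ellipsoid.
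\end{abstract}

\maketitle

\section{Introduction}

Let $T$ be a compact injective operator between infinite-dimensional Hilbert spaces, with singular numbers $s_1\ge s_2\ge\dots>0$. Suppose that $Tx$ is observed in Gaussian white noise of level $\sigma>0$. In the singular basis the data become
\begin{equation}\label{eq:model}
z_j=\theta_j+\sigma s_j^{-1}\xi_j,\qquad j=1,2,\dots,
\end{equation}
where $\theta_j$ are the coefficients of $x$ and the $\xi_j$ are independent standard normal. The theorem below uses only that $(s_j)$ is positive and non-increasing, so it also covers the direct model $s_j\equiv1$.

\begin{definition}[ellipsoid]
For $Q>0$ and a positive non-decreasing sequence $\abold$, put $\Theta_\abold=\{\theta:\sum_j a_j^2\theta_j^2\le Q^2\}$.
\end{definition}

\begin{definition}[source set]
For a continuous non-decreasing $\varphi$ with $\varphi(0)=0$, put $A_\varphi=\{\varphi(T^*T)v:\|v\|\le1\}$. This is the ellipsoid with semi-axes $\varphi(s_j^2)$.
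\end{definition}

The squared minimax error is
\[
e^2(\Theta_\abold,\sigma)=\inf_{\hat\theta}\sup_{\theta\in\Theta_\abold}\E\|\hat\theta-\theta\|^2,
\]
with the infimum over all estimators. A truncated series estimator keeps $z_1,\dots,z_D$ and estimates the other coefficients by zero. We allow $D=0$. The best choice of $D$ has squared worst case error
\begin{equation}\label{eq:eT}
e_T^2(\Theta_\abold,\sigma)=\inf_{D\ge0}\Big\{\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2\Big\},\qquad \rho_D^2=\sum_{j\le D}s_j^{-2}.
\end{equation}
Ding and Math\'e~\cite{DM} proved that $e\le e_T\le2.2\,e$. They adapted the hyperrectangle argument of Donoho, Liu and MacGibbon~\cite{DLM}, which gives $e_T^2\le4.44\,e^2$. Our aim is to find the best constant.

Let $b_*=2.35767\ldots$ be the solution $b>1$ of $2b-2\ln b=3$, and put
\[
C_*=\frac{b_*}{b_*-1}=1.7365\ldots,\qquad C_*^2=3.0156\ldots
\]

\begin{theorem}
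In the model~\eqref{eq:model} with non-increasing $s_j>0$, for every ellipsoid $\Theta_\abold$ and every $\sigma>0$,
\begin{equation}\label{eq:main}
e(\Theta_\abold,\sigma)\le e_T(\Theta_\abold,\sigma)<C_*\,e(\Theta_\abold,\sigma).
\end{equation}
For a given sequence $(s_j)$, the supremum of $e_T/e$ over all ellipsoids and noise levels equals $C_*$ if and only if
\begin{equation}\label{eq:cond}
\sup_n s_n^2\rho_n^2=\infty .
\end{equation}
In that case there is a single ellipsoid with $\limsup_{\sigma\to0}e_T/e=C_*$.
\end{theorem}

For source sets this reads as follows.

\begin{corollary}
For every source set and every $\sigma>0$,
\[
e^2(A_\varphi,\sigma)\le\inf_{D\ge0}\{\varphi^2(s_{D+1}^2)+\sigma^2\rho_D^2\}\le C_*^2\,e^2(A_\varphi,\sigma).
\]
If the singular numbers are distinct and satisfy~\eqref{eq:cond}, then no smaller constant serves for all $\varphi$, even as $\sigma\to0$.
\end{corollary}

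\section{Proof of the theorem}

Put $\gamma=C_*^{-2}$, so that $0.3316<\gamma<0.33161$. The left inequality in~\eqref{eq:main} is clear, and the main task is to show $e^2>\gamma e_T^2$. We proceed in four steps.
\begin{enumerate}
\item We construct a prior on the boundary of an ellipsoid with prescribed variances. We bound the amount by which its Bayes risk falls short of that of the Gaussian prior (\S\ref{ss:prior}).
\item We reduce the problem to ellipsoids whose squared semi-axes form a staircase. There the Bayes risk of Pinsker's Gaussian prior exceeds $\gamma e_T^2$ by at least the error of a Riemann sum (\S\ref{ss:stair}).
\item We show that this excess pays for the shortfall. When the staircase has a long step, the variances have to be modified first (\S\S\ref{ss:short}--\ref{ss:long}).
\item We show that fine staircases approach the constant (\S\ref{ss:opt}).
\end{enumerate}
Excess and shortfall have the same order of magnitude, so we must keep track of numerical constants.

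\subsection{A prior on the sphere}\label{ss:prior}

Let $c_1,\dots,c_n>0$ have sum one. Let $0<q_j\le3/2$ and $\lambda_j=q_j/(1+q_j)$. We observe $x_j+\sqrt{c_j/q_j}\,\xi_j$, $j\le n$, where $x$ is random with $\E x_j^2=c_j$. Write the risk of the posterior mean $\hat x$ as
\begin{equation}\label{eq:Gamma}
\E(\hat x_j-x_j)^2=c_j(1-\lambda_j)-(1-\lambda_j)^2\Gamma_j .
\end{equation}
Independent centered Gaussian coordinates would give $\Gamma_j=0$.

For a level $0<h<\max_jc_j$ put
\[
A_h=\{j:c_j>h\},\quad p_j=\frac{c_j}{\sum_{i\in A_h}c_i},\quad \bar q=\max_{j\in A_h}q_j,\quad \av{t_j}=\sum_{j\in A_h}p_jt_j .
\]
We also need the functions
\[
\chi(q,M)=\frac{2(1-M)q^2}{1+2(1-M)q},\qquad
\Phi(\lambda,q,M)=\lambda\chi+\tfrac32\lambda(1-\lambda)\Big(4-\frac{\lambda}{1-M}\Big)M\chi^2 .
\]

\begin{proposition}
There are a law of $x$ on the unit sphere with $\E x_j^2=c_j$, and step functions $M_j=M_j(h)$ with $0<M_j\le p_j/(1+p_j)$, such that
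\begin{equation}\label{eq:propA}
\Gamma_j\le\int_0^{c_j}p_j\,\Phi(\lambda_j,\bar q,M_j)\,dh,\qquad j\le n .
\end{equation}
Moreover, $\sum_j\Gamma_j\le\int K(h)\,dh$ for a function $K$ with $K(h)\le\av{\Phi(\lambda_j,\bar q,M_j)}$ and, at the levels where $\bar q\ge1$,
\begin{equation}\label{eq:propB}
K(h)\le\frac{2\bar q}{1+2\bar q}\av{\lambda_jq_j}+\tfrac43\chi(\bar q,0)^2\av{M_j}.
\end{equation}
\end{proposition}

In this subsection only, we order the coordinates so that $c_1\ge\dots\ge c_n>c_{n+1}:=0$. Put
\[
\delta_l=c_l-c_{l+1},\qquad S_l=c_1+\dots+c_l,\qquad N_l=S_l/c_l\ge l .
\]
Then $A_h=\{1,\dots,l\}$ on an interval of levels of length $\delta_l$.

Let $\phi_1=\pi/2$, and let $\phi_2,\dots,\phi_n\in(0,\pi/2)$ be independent, with densities proportional to $\cos^{N_i-2}\phi_i$. The prior is given by
\[
r_n=1,\qquad |x_i|=r_i\sin\phi_i,\qquad r_{i-1}=r_i\cos\phi_i,
\]
with independent symmetric signs. The vector $x^{(l)}=(x_1,\dots,x_l,0,\dots,0)$ has length $r_l$. Put
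\[
y_l=r_l^2/S_l,\qquad Z_{kl}=|x_k|^2/r_l^2\quad(k\le l),\qquad R_lF=r_l^{-2}\,x^{(l)}\cdot\nabla F .
\]
Since $\E\sin^2\phi_i=1/N_i$, we have $\E y_l=1$ and $\E Z_{kl}=c_k/S_l$. The $Z_{kl}$ are functions of $\phi_1,\dots,\phi_l$, and $y_l$ is independent of these angles. For $i\ge2$ the vectors $t_i=r_i^{-1}\partial x/\partial\phi_i$ are orthonormal. Writing a prime for $\partial/\partial\phi_i$, the chain rule gives
\begin{equation}\label{eq:chain}
\begin{gathered}
\tan\phi_i\,F'=r_i^2(R_i-R_{i-1})F,\qquad
\cot\phi_i\,F'=r_i^2\Big(\frac{x_i\cdot\nabla_iF}{|x_i|^2}-R_iF\Big),\\
F''=r_i^2\,(t_i\cdot\nabla^2F\,t_i-R_iF).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:first}
For smooth $F$ and each $j$,
\[
c_j\,\E\,\partial_j(x_jF)=\E\Big[x_j^2\Big(F+\sum_{l\ge j}\delta_lR_lF\Big)\Big].
\]
\end{lemma}

\begin{proof}
Integration by parts shows that $(1-N_i\sin^2\phi_i)F+\sin\phi_i\cos\phi_i\,F'$ has mean zero in $\phi_i$. For $i=j$ this gives
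\[
c_j\E\,\partial_j(x_jF)=S_j\E[Z_{jj}F]+c_j\E[x_j^2R_jF],
\]
which holds trivially if $j=1$. For $i>j$ we multiply by $c_iZ_{j,i-1}$, which does not depend on $\phi_i$, and get
\[
0=S_i\E[Z_{ji}F]-S_{i-1}\E[Z_{j,i-1}F]+c_i\E[x_j^2(R_i-R_{i-1})F].
\]
Adding these identities proves the lemma.
\end{proof}

From now on $j$ is fixed. We \emph{lift} the prior by weighting it with $x_j^2/c_j$ and replacing $x_j$ by a uniformly oriented vector in $\mathbb R^3$ of length $|x_j|$. Expectation under the lifted law is $\Et$. The angles remain independent. The density of $\phi_i$ gains the factor $\cos^2\phi_i$ for $i>j$ and the factor $\sin^2\phi_j$ for $i=j$.

For $i\ne j$, $i\ge2$, let $P_i$ be the projection onto $t_i$. Let $P_j$ be the projection onto the span of $t_j$ (absent if $j=1$) and the plane orthogonal to $x_j$ in $\mathbb R^3$. These projections are mutually orthogonal, and $P_i$ involves only $x_1,\dots,x_i$. Put $i_0=\min(j,2)$ and
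\[
(\alpha_i,\beta_i)=\begin{cases}(N_i+1,\ N_i),&i>j,\\ (N_j+1,\ (N_j-2)_+),&i=j,\\ (N_i-1,\ N_i-2),&2\le i<j.\end{cases}
\]
Then $\alpha_i-\beta_i=\rk P_i$. For a given $l\ge j$ define, for $i=l,\dots,i_0$,
\[
W_l=1,\qquad M_i=W_i/\alpha_i,\qquad W_{i-1}=\beta_iM_i .
\]
Put $W=W_{i_0-1}$ and $\tau_l=\sum_{i=i_0}^lM_iP_i$. The dependence of $M_i$ and $W$ on $l$ is suppressed. If $j\ge2$, then $W=(c_1/c_2-1)M_2$. If $j=1$, then $W=0$, and terms containing $W$ are omitted.

Finally, let $\hat c_k=c_k$, except that $\hat c_1=c_2$ if $j\ge2$. The weights $\varpi_k=\min(c_j,c_k)/\hat c_k^2$ are non-decreasing in $k$.

\begin{lemma}\label{lem:second}
If $F$ is smooth and depends only on $|x_1|,\dots,|x_n|$, then
\begin{equation}\label{eq:second}
\Et[R_lF\mid r_l]=\Et[\tr(\tau_l\nabla^2F)+WR_1F\mid r_l].
\end{equation}
With $p=c_j/S_l$ we also have:
\begin{enumerate}
\item[(a)] $\varpi_iM_i$ is non-decreasing in $i$ and at most $1/S_l$;
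\item[(b)] $\sum_i\varpi_iM_i^2\rk P_i+\varpi_2M_2W\le(1-M_j)/S_l$;
\item[(c)] $M_j\le p/(1+p)$ and $p^2\le\E Z_{jl}^2\le p(4M_j-p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ be the lifted density of $\phi_i$. By symmetry $F'$ vanishes at $0$ and $\pi/2$, so $F''+(d'/d)F'$ has mean zero in $\phi_i$. The trace of $\nabla^2F$ over the plane orthogonal to $x_j$ is $2x_j\cdot\nabla_jF/|x_j|^2$. Hence~\eqref{eq:chain} gives
\[
\Et[\tr(P_i\nabla^2F)-\alpha_iR_iF+\beta_iR_{i-1}F\mid r_l]=0,\qquad i_0\le i\le l .
\]
For $i=j=1$ this holds pointwise. Multiplying by $M_i$ and adding gives~\eqref{eq:second}.

(a) For $j\le i<l$ we have $(N_i+1)M_i=N_{i+1}M_{i+1}$ and $N_{i+1}\ge N_i+1$. Thus
\begin{equation}\label{eq:tele}
0\le M_i-M_{i+1}=S_i\Big(\frac{M_{i+1}}{c_{i+1}}-\frac{M_i}{c_i}\Big),\qquad M_l=S_l\Big(\frac1{S_l}-\frac{M_l}{c_l}\Big).
\end{equation}
This settles the range $i\ge j$. For $2\le i<j$ and $t=c_i/c_{i+1}$ we have $M_i/M_{i+1}=(N_it-1)/(N_i-1)\le2t-1\le t^2=\varpi_{i+1}/\varpi_i$.

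(b) Since $W+\sum_{i\le j}M_i\rk P_i=W_j$, part (a) bounds the left side by $W_jM_j/c_j+\sum_{i>j}M_i^2/c_i$. Put $E_i=W_i(W_i-M_j)/S_i$. Then $E_j=W_jM_j/c_j$ and $E_l=(1-M_j)/S_l$. The claim follows from
\[
E_i-E_{i-1}-\frac{M_i^2}{c_i}=\frac{M_i(M_j-M_i)}{c_iN_i(N_i-1)}\ge0,\qquad i>j .
\]

(c) Put $M_{l+1}=0$. By~\eqref{eq:tele},
\[
p-M_j=\sum_{i=j}^l(M_i-M_{i+1})\frac{c_j}{S_i}\ge pM_j ,
\]
which is the first claim. Now take $F=|x_j|^2/2$ in~\eqref{eq:second}. Here $\tr(P_i\nabla^2F)$ equals $3-Z_{jj}$ for $i=j$ and $Z_{j,i-1}-Z_{ji}$ for $i>j$. Also $\Et Z_{ji}=\E Z_{ji}^2/\E Z_{ji}\ge c_j/S_i$. Therefore
\[
\frac{\E Z_{jl}^2}{p}=3M_j-\sum_{i=j}^l(M_i-M_{i+1})\,\Et Z_{ji}\le4M_j-p.\qedhere
\]
\end{proof}

The next lemma will control a lower tail. It uses the following consequence of Ehrhard's inequality~\cite{Eh}, see also~\cite{PV}. A convex function of a Gaussian vector has the law of $H(\xi)$, where $\xi$ is standard normal and $H$ is convex and non-decreasing.

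\begin{lemma}\label{lem:gauss}
Let $G$ be a convex function of a Gaussian vector, with mean zero and variance $\varsigma^2<\infty$. If $\Psi\ge0$ has a concave derivative, then $\E\Psi(G)\le\E\Psi(\varsigma\xi)$.
\end{lemma}

\begin{proof}
We may assume that $\varsigma>0$ and that $H(t)-\varsigma t$ is not identically zero. This convex function is orthogonal in Gaussian $L^2$ to the constants and to the strictly increasing function $H(t)+\varsigma t$. It therefore changes sign twice, being negative on an interval $(t_1,t_2)$ and non-negative outside.

Subtract from $\Psi$ a quadratic polynomial so that $\Psi'$ vanishes at $\varsigma t_1$ and $\varsigma t_2$. This does not affect the claim. Now $\Psi$ is non-decreasing between these two points and non-increasing on either side. The numbers $H(t)$ and $\varsigma t$ always lie in the same one of these three intervals. Hence $\Psi(H(t))\le\Psi(\varsigma t)$ for all $t$.
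\end{proof}

\begin{proof}[Proof of the proposition]
Write $\lambda=\lambda_j$, and let $J$ be diagonal with entries $J_k=q_k/c_k$. The data are equivalent to $Y=Jx+\eta$ with $\eta\sim N(0,J)$. The likelihood relative to $N(0,J)$ is $\Lambda=\exp(x\cdot Y-\frac12x\cdot Jx)$. We use the same notation in the lifted model, with $J_j$ repeated three times. Let $\pi$ and $\tilde\pi$ be the marginal likelihoods in the two models. Both are functions of the $|Y_k|$.

\emph{Step 1: a formula for $\Gamma_j$.} The average of the lifted likelihood over the signs and the orientation is
\[
F_Y(x)=\frac{\sinh(|x_j||Y_j|)}{|x_j||Y_j|}\prod_{k\ne j}\cosh(x_kY_k)\;e^{-x\cdot Jx/2}.
\]
Thus $\tilde\pi=\Et_xF_Y$, where the subscript indicates integration over the prior only, and $\hat x_j=c_jY_j\tilde\pi/\pi$. Define $w$ by $1+w=(1-\lambda)\pi/\tilde\pi$. Since $\E_x\partial_j(x_jF_Y)=\pi-q_j\tilde\pi$, Lemma~\ref{lem:first} gives
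\begin{equation}\label{eq:w}
w\tilde\pi=(1-\lambda)\sum_{l\ge j}\delta_l\,\Et_xR_lF_Y .
\end{equation}

Let $\nu_l\in[0,1]$ be functions of $r_l$, to be chosen later. Put
\begin{gather*}
G=(1-\lambda)\sum_{l\ge j}\delta_l\Big[\nu_l\frac{x^{(l)}\cdot\eta}{r_l^2}+(1-\nu_l)\big(\eta\cdot\tau_l\eta-\tr(\tau_lJ)+W\zeta\big)\Big],\\
\zeta=\frac{\eta_1}{x_1}+\frac{2J_1}{e^{4J_1x_1^2}-1}\big(e^{-2x_1Y_1}-1\big).
\end{gather*}
We have $\nabla\Lambda=\eta\Lambda$ and $\nabla^2\Lambda=(\eta\eta^\top-J)\Lambda$, and $(e^{-2x_1Y_1}-1)\Lambda$ is odd in $x_1$. The operators in~\eqref{eq:second} commute with sign changes and with rotations of $x_j$. So~\eqref{eq:second} and~\eqref{eq:w} show that
\[
w=\Et[G\mid Y].
\]
Given $x$, the variable $G$ is a convex function of $\eta$ with mean zero. In particular $\Et w=0$.

Weighting the law $N(0,J_j)$ by $Y_j^2/J_j$ turns the law of $|Y_j|$ into its three-dimensional counterpart. Hence $\E\hat x_j^2=c_jq_j\Et[\tilde\pi/\pi]=c_j\lambda\,\Et(1+w)^{-1}$, and so
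\[
(1-\lambda)^2\Gamma_j=c_j\lambda\,\Et\frac{w^2}{1+w}.
\]

\emph{Step 2: removing the denominator.} Let $\Psi_0(t)=t^2-t^3$ for $t\le0$ and $\Psi_0(t)=t^2/(1+t)$ for $t\ge0$. Then
\[
\frac{w^2}{1+w}=\Psi_0(w)+\frac{w_-^4}{1+w}.
\]
From $\cosh t\ge t^{-1}\sinh t$ we get $\pi\ge\E_xF_Y$, that is, $1+w\ge\lambda\,\Et[(J_j|x_j|^2)^{-1}\mid Y]$. Also $w_-^2\le\Et[G_-^2\mid Y]$. The Cauchy--Schwarz inequality gives
\[
\frac{\lambda w_-^4}{1+w}\le\Et[J_j|x_j|^2G_-^4\mid Y].
\]
The function $\Psi_0$ is convex and at most $t^2-t^3+t_+^4$. Both $\Psi_0$ and $t_-^4$ have concave derivatives. Let $\varsigma^2$ be the variance of $G$ given $x$. Jensen's inequality and Lemma~\ref{lem:gauss}, applied given $x$, yield
\begin{equation}\label{eq:step2}
(1-\lambda)^2\Gamma_j\le c_j\,\Et\big[\lambda\varsigma^2+\tfrac32(\lambda+J_j|x_j|^2)\varsigma^4\big].
\end{equation}

\emph{Step 3: the conditional variance.} We use the elementary bounds
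\begin{equation}\label{eq:bern}
\frac12-\frac t{12}\le\frac1t-\frac1{e^t-1}\le\frac12,\qquad t>0 .
\end{equation}
Given $x$, the variance of $\zeta$ is $4J_1^2$ times the middle term at $t=4J_1x_1^2$. It is thus at most $2J_1^2$.

Write $G/(1-\lambda)=X\cdot\eta+\eta\cdot\tau\eta-\tr(\tau J)+\mu\zeta$. Only the terms involving $\eta_1$ are correlated with $\zeta$. If $\mu\ne0$, we separate them from $\mu\zeta$ by $(a+b)^2\le\frac{c_1}{c_2}a^2+\frac{c_1}{c_1-c_2}b^2$. This gives
\[
\frac{\varsigma^2}{(1-\lambda)^2}\le\sum_k\frac{q_k}{\hat c_k}|X_k|^2+2\sum_{k,k'}\frac{q_kq_{k'}}{\hat c_k\hat c_{k'}}|\tau_{kk'}|^2+\frac{2c_1J_1^2\mu^2}{c_1-c_2},
\]
with Hilbert--Schmidt norms for the blocks of $\tau$, and without the last term if $\mu=0$.

Each of $X_k$, $\tau_{kk'}$, $\mu$ is a sum over $l$ with weights $\delta_l$. The total weights are $\min(c_j,c_k)$, $\min(c_j,c_k,c_{k'})$ and $c_j$, respectively. We apply the Cauchy--Schwarz inequality to these sums, and use $\tau_l^2=\sum_iM_i^2P_i$ together with
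\[
\min(c_j,c_k,c_{k'})\frac{q_kq_{k'}}{\hat c_k\hat c_{k'}}\le\tfrac12(q_k^2\varpi_k+q_{k'}^2\varpi_{k'}).
\]
Let $\tr_k$ denote the trace of the $k$th diagonal block. As $\varpi_k\le\varpi_i$ for $k\le i$, we obtain $\varsigma^2\le(1-\lambda)^2\sum_{l\ge j}\delta_l\Xi_l/r_l^2$, where
\begin{gather*}
\Xi_l=\nu_l^2\sum_{k\le l}q_kZ_{kl}+2(1-\nu_l)^2y_lH_l,\\
H_l=S_l\Big(\sum_i\varpi_iM_i^2\sum_kq_k^2\tr_kP_i+q_1^2\varpi_2M_2W\Big).
\end{gather*}
It follows that $\varsigma^4\le(1-\lambda)^4c_j\sum_l\delta_l\Xi_l^2/r_l^4$. With $p=c_j/S_l$, inequality~\eqref{eq:step2} becomes
\begin{equation}\label{eq:step3}
\Gamma_j\le\sum_{l\ge j}\delta_l\,\E\Big[\lambda Z_{jl}\Xi_l+\tfrac32\lambda(1-\lambda)\,\Xi_l^2\Big(Z_{jl}^2+\frac{(1-\lambda)pZ_{jl}}{y_l}\Big)\Big].
\end{equation}

\emph{Step 4: the choice of $\nu_l$.} Fix $l$, and write $M=M_j\le1/2$ and $\bar q=\max_{k\le l}q_k$. For $0<\kappa\le3$ put $\nu=\nu_l=\kappa y_l/(1+\kappa y_l)$ and $\bar\nu=\kappa/(1+\kappa)$. A quadratic polynomial $\Pi$ with leading coefficient $\beta$ satisfies
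\[
\Pi(\nu)-\Pi(\bar\nu)-\Pi'(\bar\nu)\,\bar\nu(1-\bar\nu)(y_l-1)=(\nu-\bar\nu)^2\Big(\beta-\frac{\Pi'(\bar\nu)}{1-\nu}\Big).
\]
Hence $\E\Pi(\nu)\le\Pi(\bar\nu)$ whenever $\Pi'(\bar\nu)\ge\max(\beta,0)$.

First take $\kappa=2(1-M)\bar q$. Lemma~\ref{lem:second}(b) gives $H_l\le(1-M)\bar q^2$, so $\Xi_l\le\bar q\nu$. Note that $\nu^2/y_l=\kappa\nu(1-\nu)$. By Lemma~\ref{lem:second}(c), the expectation in~\eqref{eq:step3} is at most $p\lambda\bar q\,\E\Pi(\nu)$, where
\[
\Pi(\nu)=\nu+\epsilon\big[b\nu^2+a\kappa\nu(1-\nu)\big],\quad \epsilon=\tfrac32(1-\lambda)\bar q,\quad b=4M-p\ge a=(1-\lambda)p .
\]
Here $\Pi'(\bar\nu)=1+\epsilon\bar\nu(2b+a(1-\kappa))\ge1$ and $\Pi'(\bar\nu)-\beta\ge1+\epsilon b\frac{\kappa-1}{\kappa+1}$. The last expression is at least $1$ for $\kappa\ge1$. It is positive for $\kappa<1$, because $b\le3M$ gives $\epsilon b\le\frac94\kappa$. So the expectation is at most
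\[
p\big[\lambda\chi+\tfrac32\lambda(1-\lambda)(4M-\lambda p)\chi^2\big],\qquad\chi=\bar q\bar\nu=\chi(\bar q,M).
\]
Since $p\ge M/(1-M)$, this proves~\eqref{eq:propA}.

If $\bar q\ge1$, we may instead take $\kappa=2\bar q$ for this $l$ and all $j\le l$. Put $Z'_{kl}=\tr_k\tau_l+W1_{\{k=1\}}$. These variables are non-negative, sum to one, and are independent of $y_l$. Taking $F=|x_k|^2/2$ in~\eqref{eq:second} gives $\E Z_{jl}Z'_{kl}=\E Z_{jl}Z_{kl}$. By Lemma~\ref{lem:second}(a),
\[
\Xi_l\le\nu\sum_kq_k\big(\nu Z_{kl}+(1-\nu)Z'_{kl}\big)\le\bar q\nu .
\]
The first term of the expectation in~\eqref{eq:step3} is thus at most $\bar\nu\lambda_j\sum_kq_k\E Z_{jl}Z_{kl}$. By Chebyshev's sum inequality, its sum over $j\le l$ is at most $\bar\nu\av{\lambda_jq_j}$.

For the second term we apply the previous argument to $\Pi(\nu)-\nu$, which is allowed since $\kappa\ge1$. As $p\ge M$ and
\begin{equation}\label{eq:89}
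\lambda(1-\lambda)(4-\lambda)\le\tfrac89,\qquad0\le\lambda\le1,
\end{equation}
this term is at most $\frac43pM\chi(\bar q,0)^2$. Taking the better of the two choices for each $l$ defines $K$ and proves~\eqref{eq:propB}.
\end{proof}

We shall use two bounds for $\Phi$. Put $\vartheta=0.419$.

\begin{lemma}\label{lem:Phi}
Let $0\le M\le1/2$ and $0\le\lambda\le\bar\lambda=q/(1+q)$.
\begin{enumerate}
\item[(a)] If $q\le1$, then $\Phi(\lambda,q,M)\le2\vartheta\bar\lambda q\le\vartheta q$.
\item[(b)] If $1\le q\le1.37$, then $\Phi(\lambda,q,M)\le0.662\cdot4\bar\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\chi=q\nu$, so that $M=1-\nu/(2q(1-\nu))$.

(a) For $\lambda\le1/2$ we have $\partial_\lambda\Phi\ge\chi-\frac34M\chi^2\ge0$, so we may take $\lambda=\bar\lambda$. Then
\[
\frac{\Phi}{\bar\lambda q}=\nu\Big[1+\tfrac32\bar\lambda\Big(4-\frac{\bar\lambda}{1-M}\Big)M\nu\Big]
\]
increases with $q$ for fixed $M$. It remains to treat $q=1$, where
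\[
16(1-\nu)(\vartheta-\Phi)=45\nu^3-31\nu^2-8.704\,\nu+6.704 .
\]
On $[0,1]$ this cubic is smallest at $\nu=0.5719\ldots$, where it exceeds $0.004$.

(b) By~\eqref{eq:89} and $\nu^2/(1-\nu)\ge(21\nu-9)/4$,
\[
\Phi\le\bar\lambda\chi+\tfrac43M\chi^2\le q\big[(\bar\lambda+\tfrac32)\nu-(\tfrac72-\tfrac43q)\nu^2\big]\le4\bar\lambda^2\,\frac{3(5q+3)^2}{32q(21-8q)} .
\]
The last fraction increases on $[1,1.37]$ and is below $0.662$ at the right end.
\end{proof}

\subsection{The staircase}\label{ss:stair}

We return to the original order of the coordinates, and rescale so that $e_T=1$. Put
\[
v_j=\sigma^2s_j^{-2},\qquad u_j=1-(v_1+\dots+v_{j-1}).
\]
By~\eqref{eq:eT} we have $Q^2/a_j^2\ge u_j$. So $\Theta_\abold$ contains the finite-dimensional ellipsoid whose squared semi-axes are the positive $u_j$.

For a scale $B>1$ put $U_j=Bu_j$ and $\ell_j=Bv_j$, with $\ell_0=0$. The \emph{steps} $[U_{j+1},U_j]$ descend from $U_1=B$, and their lengths $\ell_j$ are non-decreasing. Consequently, for $k\le m$,
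\begin{equation}\label{eq:half}
\sum_{j=k}^m\ell_j(U_j-U_m)=\frac12\Big((U_k-U_m)^2+\sum_{j=k}^{m-1}\ell_j^2\Big)\le\frac{U_k-U_m}2\sum_{j=k}^m\ell_j .
\end{equation}

We shall use the two profiles $q(U)=\sqrt U-1$ and $q(U)=\min(\sqrt U-1,1)$, for $U\ge1$. For either one put
\[
\lambda=\frac q{1+q},\qquad g=\frac qU,\qquad\psi=\lambda-g,\qquad\omega=U(1-\lambda)^2,
\]
and let $q,\lambda,g,\psi$ vanish for $U\le1$. An index $j$ means evaluation at $U_j$. Sums run over the indices with $U_j>1$.

Suppose that the numbers $c_j=\ell_jg_j=v_jq_j/u_j$ have sum one and that $q_1\le3/2$. Take $x$ from the proposition. Then $\theta_j=\sqrt{u_j}\,x_j$ defines a prior on $\Theta_\abold$ with signal-to-noise ratios $q_j$. Since $U_jc_j(1-\lambda_j)=c_j+\ell_j\psi_j$, formula~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:basic}
Be^2\ge1+\int_1^B\psi+\mathcal S,\qquad \mathcal S=\sum_j\ell_jL_j-\sum_j\omega_j\Gamma_j,
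\end{equation}
where
\[
\ell_jL_j=\int_{U_{j+1}}^{U_j}(t-U_{j+1})\psi'(t)\,dt .
\]

For the first profile, $\omega=1$ and $\psi$ is the function $f(U)=(1-U^{-1/2})^2$, extended by zero to $U\le1$. We have
\begin{equation}\label{eq:cont}
1+\int_1^Bf=B-4\sqrt B+\ln B+4\ge\gamma B .
\end{equation}
Indeed, the left side is convex in $B$, and the right side is its tangent at $B=b_*^2$.

\begin{lemma}\label{lem:step}
Let $V<U$ with $U>1$, and put $\ell'=U-\max(V,1)$. Then
\[
\int_V^U(t-V)f'(t)\,dt\ge\Big(\frac12-\frac{\ell'}{44}\Big)(U-V)\big(f(U)-f(V)\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $V\ge1$. With $b=\sqrt t$ we have $f'=(b-1)/b^4$ and
\[
-\frac{f''}{f'}=\frac{3b-4}{2b^2(b-1)}\le\frac3{11},
\]
the maximum $0.2723\ldots$ being attained at $b=(15+\sqrt{33})/12$. So the barycenter of $f'$ on $[V,U]$ lies to the right of that of $e^{-3t/11}$. The claim now follows from~\eqref{eq:bern}.
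\end{proof}

Let $k(h)$ be the first index in $A_h$, so that $\bar q=q_{k(h)}$. Put $c_0=0$. Since $k(h)=k$ forces $c_{k-1}\le h<c_k$, any numbers $F_k\ge0$ satisfy
\begin{equation}\label{eq:levels}
\int F_{k(h)}\,dh\le\sum_k(c_k-c_{k-1})_+F_k .
\end{equation}
Let $m\ge0$ be the number of indices with $U_j>4$. For both profiles $g$ increases on $[1,4]$ to the value $1/4$ and decreases afterwards. In particular $c_1\le\dots\le c_m$.

\subsection{Short steps}\label{ss:short}

Assume that $v_j\le1/11$ whenever $u_j\ge0.35$. We use the first profile, and choose $B$ by continuity so that $\sum c_j=1$. If $B=(1+s)^2>4$, then
\[
1\ge\int_1^B\min(g,g(B))=s+\frac1s-2\ln\Big(1+\frac1s\Big).
\]
The right side increases with $s$ and exceeds $1$ at $s=1.37$. So in all cases $B<2.37^2$ and $q_j<1.37$.

Steps with $u_j\ge0.35$ have $\ell_j\le0.511$. The other steps have $U_j<1.966$ and $f_j<0.1$. The factor in Lemma~\ref{lem:step} is at least $0.488$ for the former and at least $0.478$ for the latter. Hence
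\begin{equation}\label{eq:budget}
\sum_{j\ge k}L_j\ge0.478f_k\quad\text{for all }k,\qquad \sum_{j\ge k}L_j\ge0.488f_k-0.001\ge0.484f_k\quad\text{for }k\le m .
\end{equation}

We claim that
\begin{equation}\label{eq:good}
K(h)\le0.46\cdot4f_{k(h)}\qquad\text{for }h<\tfrac89c_m .
\end{equation}
Write $k=k(h)$, $U=U_k=b^2$ and $\lambda=\lambda_k$. By~\eqref{eq:propB}, the ratio $K(h)/(4f_k)$ is at most the $\av{\cdot}$-average of
\begin{equation}\label{eq:terms}
\frac{\lambda_jq_j}{2\lambda(1+\lambda)}+\frac43\Big(\frac{b(b-1)}{2b-1}\Big)^2M_j\le\frac{\lambda_jq_j}{2\lambda(1+\lambda)}+0.256\,(U-1.675)M_j .
\end{equation}
To check this inequality, note that $\big(\frac{b(b-1)}{2b-1}\big)^2-0.192(b^2-1.675)$ is convex in $b$ and negative at $b=2$ and $b=2.37$.

Let $I$ consist of the indices $j\ge k$ with $U_j\ge9/4$. On $I$ we have $2/9\le g_j\le1/4$ and $\ell_j\le0.511$. It follows that $I\subset A_h$ and $\sum_Ic_j\ge\frac29(U-\frac94)$. For $j\in I$ this gives $M_j\le0.575/(U-1.675)$, so the last term of~\eqref{eq:terms} is at most $0.1472$.

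Let $U'<2.761$ be the smallest $U_j$ with $j\in I$. By~\eqref{eq:half}, the $c$-weighted mean of $U_j$ over $I$ is at most $U'+\frac9{16}(U-U')\le\frac9{16}U+1.208$. On $I$ we also have $\lambda_jq_j\le(3U_j-4)/16$, which is equivalent to $(\sqrt{U_j}-2)^2(3\sqrt{U_j}-4)\ge0$. So the mean of $\lambda_jq_j$ over $I$ is at most
\[
\tfrac{27}{256}U-0.0235\le\tfrac58\lambda(1+\lambda).
\]
Here the right side is concave in $U$, and it suffices to check $U=4$ and $U=2.37^2$. The mean of~\eqref{eq:terms} over $I$ is therefore at most $0.3125+0.1472<0.46$.

For $j\in A_h\setminus I$ we have $\lambda_jq_j\le1/6$ and $p_j\le1-\sum_Ic_i\le\bar p:=\frac29(6.75-U)$. As $\bar p\ge1/4$, we get $M_j\le0.8\bar p$. Since $(U-1.675)(6.75-U)\le6.44$, expression~\eqref{eq:terms} is at most $\frac19+0.3$. This proves~\eqref{eq:good}.

For $\frac89c_m\le h<c_m$, Lemma~\ref{lem:Phi}(b) gives $K(h)\le0.662\cdot4f_{k(h)}$. The function $f_{k(h)}$ is non-increasing in $h$, and $\frac89\cdot0.46+\frac19\cdot0.662<0.483$. For the remaining levels we use Lemma~\ref{lem:Phi}(a). Altogether,
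\[
\sum_j\Gamma_j\le\int F_{k(h)}\,dh,\qquad F_k=\begin{cases}0.483\cdot4f_k,&k\le m,\\ \vartheta q_k,&k>m.\end{cases}
\]
The $F_k$ are non-increasing. The integral can therefore only grow if we replace $c_k$ by $\ell_kg_k^*$, where $g_k^*=g(\min(U_k,4))\ge g_k$. The $g_k^*$ are non-increasing as well, and $g_kq_k=f_k$. So~\eqref{eq:levels} and~\eqref{eq:budget} give
\begin{equation}\label{eq:shortend}
\mathcal S\ge\sum_k(\ell_k-\ell_{k-1})\Big(\sum_{j\ge k}L_j-g_k^*F_k\Big)\ge0.001\sum_j\ell_j(f_j-f_{j+1})>0 .
\end{equation}
With~\eqref{eq:basic} and~\eqref{eq:cont} we conclude that $e^2>\gamma$.

\subsection{A long step}\label{ss:long}

Now assume that $u_{j_0}\ge0.35$ and $v_{j_0}>1/11$ for some $j_0$. We use the second profile. It agrees with the first for $U\le4$, while for $U\ge4$
\[
q=1,\qquad g=1/U,\qquad\psi=\tfrac12-1/U,\qquad\omega=U/4 .
\]
Write $V=U_{m+1}\le4$.

\emph{Suppose first that $\sum c_j<1$ at $B=9.5$.} The mass $\mu=\sum_{j\le m}c_j$ is at least $\sum_{j\le m}v_j=1-V/9.5$. Hence $\sum_{j>m}c_j<V/9.5$. If $V\ge1$, this sum is at least $(4-V)g(V)$ and at least $\int_1^Vg$. The first bound is concave and exceeds $V/9.5$ at $V=1.2$ and $V=2.7$. The second exceeds $V/9.5$ at $V=2.7$ and grows faster than $V/9.5$ on $[2.7,4]$. Thus $V<1.2$.

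Apply the proposition to the weights $c_j/\mu$, $j\le m$, with $q_j=1$, and put $\theta_j=\sqrt{\mu u_j}\,x_j$. Lemma~\ref{lem:Phi}(a) gives $\sum\Gamma_j\le\vartheta$. Therefore
\[
e^2\ge\tfrac12\big(1-\tfrac{1.2}{9.5}\big)-\tfrac\vartheta4>0.332>\gamma .
\]

\emph{Otherwise there is a $B\le9.5$ with $\sum c_j=1$}, and we bound $\mathcal S$ from below. Put
\[
U=U_m,\quad \ell=\ell_m,\quad d=U-4,\quad\ell^*=4-V,\quad\ell^\circ=\tfrac1{11}\min(B,6).
\]
If $m=0$, all terms referring to step $m$ are omitted. Let $\epsilon=1$ if $g(V)\ge1/U$, and $\epsilon=0$ otherwise.

Let $h<c_m$, $k=k(h)$ and $\Delta=U_k-U$. The weights $c_j=\ell_j/U_j$ favor small $U_j$ more than the weights $\ell_j$ do. So by~\eqref{eq:half}, the $c$-weighted mean of $U_j-4$ over $k\le j\le m$ is at most $d+\Delta/2$. If $\epsilon=1$, then $c_{m+1}\ge c_m$, and these indices carry at most the fraction $(\Delta+\ell)/(\Delta+2\ell)$ of the mass of $A_h$. As $d\le\ell$, this fraction times $d+\Delta/2$ is at most $(d+\Delta)/2$. In both cases
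\[
4\av{\omega_j}\le U-\tfrac12\epsilon d+\tfrac12\Delta .
\]
For $h\ge c_m$ all $\omega_j$ with $j\in A_h$ equal one. For these levels we use~\eqref{eq:levels} and the bound $g(V)-1/U\le g(V)d/U$. Then~\eqref{eq:propA}, Lemma~\ref{lem:Phi}(a) and summation by parts give
\[
\sum_j\omega_j\Gamma_j\le\frac\vartheta8\sum_{k<m}\frac{\ell_k^2}{U_k}+\vartheta\ell\Big(\frac14-\frac{\epsilon d}{8U}+\frac dUf(V)\Big)+2\vartheta\sum_{k>m}(\ell_k-\ell_{k-1})\lambda_kf_k .
\]
For $k<m$ we have $\ell_kL_k\ge\ell_k^2/(2U_k^2)$. This pays for the first sum, because $U_k\le9.5<4/\vartheta$. Another summation by parts leaves
\begin{equation}\label{eq:S}
\mathcal S\ge\mathcal S_m+\sum_{j>m}\ell_j\big(L_j-\vartheta(f_j-f_{j+1})\big)+\vartheta\sum_{k>m}(\ell_k-\ell_{k-1})(1-2\lambda_k)f_k,
\end{equation}
where $\mathcal S_m=\ell L_m-\vartheta\ell\big(\frac14-\frac{\epsilon d}{8U}-\frac4Uf(V)\big)$.

Put $\tilde\ell_j=\min(\ell_j,\ell^\circ)$. By concavity,
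\begin{equation}\label{eq:068}
t\Big(\frac12-\vartheta-\frac t{44}\Big)\ge0.068\min(t,\ell^\circ),\qquad0\le t\le3 .
\end{equation}
By Lemma~\ref{lem:step}, the $j$th term of the middle sum in~\eqref{eq:S} is therefore at least $0.068\,\tilde\ell_j(f_j-f_{j+1})$. We show next that, likewise,
\begin{equation}\label{eq:Sm}
\mathcal S_m\ge0.068\,\tilde\ell_m\big(\tfrac14-f(V)\big).
\end{equation}

Split the integral $\ell L_m$ at $4$. Below $4$ we use Lemma~\ref{lem:step} and~\eqref{eq:068}. Above $4$ we use $\ln(U/4)\ge2d/(U+4)$, which gives $\int_4^U(t-V)t^{-2}dt\ge\frac dU\big(\frac{\ell^*}4+\frac d{U+4}\big)$. Collecting terms, we find
\begin{gather*}
\mathcal S_m\ge0.068\min(\ell^*,\ell^\circ)\big(\tfrac14-f(V)\big)+\frac dU\,\mathcal R,\\
\mathcal R=\frac{\ell^*}4-\vartheta\big(1-Vf(V)\big)+d\Big(\frac1{U+4}-\frac\vartheta4\Big)+\frac{\epsilon\vartheta\ell}8 .
\end{gather*}
The quantity $1-Vf(V)$ equals $\ell^*\sqrt V/(2+\sqrt V)$ for $V\ge1$, and is at most $\ell^*/3$ for $V\le1$. The coefficient of $d$ is at least $-0.0307$. There are three cases.
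\begin{itemize}
\item If $U\le5.5$, that coefficient is positive, so $\mathcal R\ge0.04\,\ell^*$.
\item If $U>5.5$ and $V\ge16/9$, then $g(V)\ge3/16$ and $\epsilon=1$. Again $\mathcal R\ge0.04\,\ell^*$.
\item If $U>5.5$ and $V<16/9$, then $\mathcal R\ge\frac{20}9\cdot0.0824-5.5\cdot0.0307>0$.
\end{itemize}
This proves~\eqref{eq:Sm} when $\ell^*\ge\ell^\circ$. When $\ell^*<\ell^\circ$ we are in one of the first two cases. Since $f'\le27/256$, we then have
\[
\frac dU\,\mathcal R\ge0.008\,\ell^*\min(d,1)\ge0.068\min(d,1)\big(\tfrac14-f(V)\big),
\]
and~\eqref{eq:Sm} follows again.

Inserting these bounds in~\eqref{eq:S} yields
\[
\mathcal S\ge0.017\,\tilde\ell_m+\sum_{k>m}(\tilde\ell_k-\tilde\ell_{k-1})\big(0.068+\vartheta(1-2\lambda_k)\big)\lambda_k^2\ge0 .
\]
The coefficient of $\tilde\ell_k-\tilde\ell_{k-1}$ is at least $0.017$ if $\frac14\le\lambda_k\le\frac12$, that is, if $\frac{16}9\le U_k\le4$. When $B\ge5.1$ we have $U_{j_0}>16/9$ and $\tilde\ell_{j_0}=\ell^\circ$. Hence
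\begin{equation}\label{eq:longend}
\mathcal S\ge0.017\,\ell^\circ>0.00154\min(B,6)\qquad\text{if }B\ge5.1 .
\end{equation}

By~\eqref{eq:basic} it remains to show that $\mathcal S$ exceeds $\delta(B)=\gamma B-1-\int_1^B\psi$. For $B\ge4$,
\[
\delta(B)=\ln(B/16)+2-(\tfrac12-\gamma)B .
\]
The function $\delta$ increases on $[1,5.1]$, and $\delta(5.1)<-0.002$. This settles $B\le5.1$. For larger $B$, two applications of $\ln t\le t-1$ give
\[
\delta(B)\le\Big(\gamma-\frac12+\frac{\exp(1)}{16}\Big)B<0.00151B,\qquad\delta(B)\le1-\ln(8-16\gamma)<0.009 .
\]
Comparison with~\eqref{eq:longend} completes the proof of~\eqref{eq:main}. We used only the inequalities $Q^2/a_j^2\ge u_j$, so vanishing semi-axes are allowed. This gives the inequality in the corollary, the case $e_T=0$ being trivial.

\subsection{Optimality}\label{ss:opt}

Assume~\eqref{eq:cond}. Choose $0=n_0<n_1<\cdots$ with $s_{n_i}\rho_{n_i}\to\infty$ and $\rho_{n_{i-1}}/\rho_{n_i}\to0$. Choose $\sigma_i\to0$ so that $E_i=\sigma_i^2\rho_{n_i}^2$ satisfies $E_{i+1}\le\frac12\sigma_i^2s_{n_i}^{-2}$. Define
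\[
Q^2/a_j^2=E_i-\sigma_i^2\rho_{j-1}^2,\qquad n_{i-1}<j\le n_i .
\]
These numbers decrease strictly to zero. At noise level $\sigma_i$, formula~\eqref{eq:eT} gives $e_T^2=E_i$. We normalize as in~\S\ref{ss:stair}.

Consider the linear estimator with weight $1$ for $j\le n_{i-1}$, weight $f(b_*^2u_j)^{1/2}$ for $n_{i-1}<j\le n_i$, and weight $0$ afterwards. For large $i$ its squared bias is at most $b_*^{-2}$. Its variance is $\sum_{j\le n_i}v_jf(b_*^2u_j)+o(1)$, a Riemann sum whose mesh tends to zero. Its risk is thus at most
\[
b_*^{-2}\Big(1+\int_1^{b_*^2}f\Big)+o(1)=\gamma+o(1).
\]
So $e_T/e\to C_*$ along $(\sigma_i)$. If $T$ is compact with distinct singular numbers, linear interpolation of the values $\varphi(s_j^2)=Q/a_j$ turns this ellipsoid into a source set. This proves the rest of the corollary.

Conversely, let $s_n^2\rho_n^2\le A$ for all $n$, so that $v_j\ge(1-u_{j+1})/A$. In \S\ref{ss:long} we bounded $e^2-\gamma$ from below by a positive absolute constant. The same holds in \S\ref{ss:short} when $B\le4$, since~\eqref{eq:cont} is strict on $[1,4]$. When $B>4$, every step meeting $[1,2]$ has $u_{j+1}\le1/2$, and hence $\ell_j\ge2/A$. Then~\eqref{eq:shortend} gives $\mathcal S\ge0.002f(2)/A$. So $e_T/e$ is bounded away from $C_*$, and the theorem is proved.\qed

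\section{Discussion and examples}

The closest earlier results are those of~\cite{DLM} and~\cite{DM}, and $4.44$ is the best published bound for $e_T^2/e^2$ that we know. It is the product of a factor $2.22$ from the one-dimensional problem and a factor $2$ from the passage to the hardest inscribed hyperrectangle. The priors behind that argument have independent coordinates, whereas ours lets the coordinates share the available energy.

The first profile in \S\ref{ss:stair} and the weights in \S\ref{ss:opt} are those of Pinsker~\cite{Pi}. His formula for the linear minimax risk is the right side of~\eqref{eq:basic} without the $\Gamma_j$, divided by $B$. The comparison with \emph{linear} estimators therefore needs only~\eqref{eq:cont}, and no ordering of the variances. The difficulty lies with nonlinear estimators. Remainder terms in Pinsker's theorem were studied by Belitser and Levit~\cite{BL}. Allard~\cite[Thm.~5]{Al} gives a non-asymptotic remainder for the direct model. On a staircase with $n$ equal steps it has relative order $\sqrt{(\log n)/n}$, while the excess available in~\eqref{eq:basic} has order $1/n$.

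Several of our tools come from elsewhere. Priors on the boundary go back at least to Casella and Strawderman~\cite{CS} in the case of an interval. The squares of our coordinates follow a generalized Dirichlet law of Connor and Mosimann~\cite{CM}. Lemma~\ref{lem:first} is an identity of Stein type, and weighting by $x_j^2$ is familiar from the zero bias transformation of Goldstein and Reinert~\cite{GR}. Paouris and Valettas~\cite{PV} used Ehrhard's inequality to bound lower tails of convex functions by their variance. The sign change argument in Lemma~\ref{lem:gauss} is that of Karlin and Novikoff~\cite{KN}.

\begin{example}[degree of ill-posedness]
If $s_j\asymp j^{-p}$ with $p\ge0$, then $s_n^2\rho_n^2\asymp n$. So $C_*$ is optimal for each moderately ill-posed operator, and for the direct model. If $s_j\asymp e^{-pj}$ with $p>0$, then~\eqref{eq:cond} fails, and a smaller constant, depending on the operator, serves for all ellipsoids.
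\end{example}

In a source set the semi-axes decrease as the noise variances increase. The last example shows that the theorem depends on this ordering.

\begin{example}[unordered variances]
There is a finite sequence model, with decreasing semi-axes and non-monotone variances, in which $e_T>C_*e$.

Take variances $v_j$ with sum one and squared semi-axes $u_j=1-\sum_{k<j}v_k$, so that $e_T=1$. Put $t=1/b_*$. Let one index $i$ have $u_i=4t^2$ and $v_i=v$, and let all other variances be at most $1/n$. We fix a small $v$ and let $n\to\infty$.

For $j\ne i$ use the linear weights $f(u_j/t^2)^{1/2}$. Their total variance is $\gamma-t^2-v/4+O(v^2)+o(1)$. Put $I=\{j\ne i:u_j\ge t^2/2\}$ and
\[
\mu=\frac{\theta_i}{\sqrt v},\qquad R=\frac{u_i}v\Big(1-\sum_{j\in I}\frac{\theta_j^2}{u_j}\Big)\ge\mu^2 .
\]
The squared bias in coordinate $j\ne i$ is at most $t^2\theta_j^2/u_j$ on $I$, and at most half of that off $I$. These biases add up to at most $t^2-v(R+\mu^2)/8$.

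Replacing $\theta_j^2$ by $z_j^2-v_j$ gives an unbiased estimator $\hat R$ of $R$. It is independent of $z_i$, and its variance is $O(1/n)$ uniformly on the ellipsoid. If $\hat R\le8$, estimate $\theta_i$ by $z_i/2$ clipped to $[-3\sqrt v,3\sqrt v]$. Otherwise estimate it by $z_i$.

For $R\le9$ the first rule has risk at most $v\big((1+\mu^2)/4-\epsilon\big)$, with an absolute constant $0<\epsilon\le1/8$, because clipping strictly reduces the risk on $|\mu|\le3$. For $R\ge7$ the second rule has risk $v\le v(1/4+R/8-\epsilon)$. The event $|\hat R-R|\ge1$ has probability $o(1)$, and both risks are bounded. So the risk in coordinate $i$ is at most $v\big(1/4+(R+\mu^2)/8-\epsilon\big)+o(1)$. Adding the three contributions gives
\[
e^2\le\gamma-\epsilon v+O(v^2)+o(1),
\]
which is below $\gamma$ for small $v$ and large $n$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Al} T. Allard, \emph{Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem}, arXiv:2510.22441, 2025.

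\bibitem{BL} E. N. Belitser and B. Y. Levit, \emph{On minimax filtering over ellipsoids}, Math. Methods Statist. \textbf{4} (1995), 259--273.

\bibitem{CS} G. Casella and W. E. Strawderman, \emph{Estimating a bounded normal mean}, Ann. Statist. \textbf{9} (1981), 870--878.

\bibitem{CM} R. J. Connor and J. E. Mosimann, \emph{Concepts of independence for proportions with a generalization of the Dirichlet distribution}, J. Amer. Statist. Assoc. \textbf{64} (1969), 194--206.

\bibitem{DM} L. Ding and P. Math\'e, \emph{Minimax rates for statistical inverse problems under general source conditions}, arXiv:1707.01706, 2017.

\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon, \emph{Minimax risk over hyperrectangles, and implications}, Ann. Statist. \textbf{18} (1990), 1416--1437.

\bibitem{Eh} A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. \textbf{53} (1983), 281--301.

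\bibitem{GR} L. Goldstein and G. Reinert, \emph{Stein's method and the zero bias transformation with application to simple random sampling}, Ann. Appl. Probab. \textbf{7} (1997), 935--952.

\bibitem{KN} S. Karlin and A. Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. \textbf{13} (1963), 1251--1279.

\bibitem{PV} G. Paouris and P. Valettas, \emph{A Gaussian small deviation inequality for convex functions}, Ann. Probab. \textbf{46} (2018), 1441--1454.

\bibitem{Pi} M. S. Pinsker, \emph{Optimal filtering of square-integrable signals in Gaussian noise}, Problems Inform. Transmission \textbf{16} (1980), 120--133.

\end{thebibliography}

\end{document}
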